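# Unknown Reactances Are Cheap, Wrong Lines Are Not: Online Voltage Control on Linearized Radial Grids When Only the True Grid Is Feasible

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-mistake guarantees for voltage control on an unknown grid assume that every model in a convex uncertainty set can meet the voltage limits. We ask what remains when only the true grid can, and find that unknown line parameters and unknown topology behave very differently. We use the linearized model of a fully metered radial grid with $n$ branch buses. Disturbances are adversarial and change by at most $\eta$ per step, and the true grid can always keep a margin $\eta+\epsilon$ from the limits.

If the tree is known and the reactances are not, a deterministic controller violates the limits $O(n^2\log(nB/\epsilon))$ times, where $B\ge\epsilon$ bounds the voltage swing that the inverters can cause. This controller is not computationally efficient. With margin $2\eta+\epsilon$, a cutting-plane controller has $O(n\log(nB/\epsilon))$ violations. If up to $d$ lines of the operator's map are wrong, the optimal worst-case count for deterministic controllers is $n^{\Theta(d)}$ when $\epsilon=\eta/40$, $B=n\eta$ and $1\le d\le\sqrt n$.

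The upper bounds rest on an alternation theorem. Whether a set point minimizes the worst voltage excess can be decided from the tree, the measured voltages and the saturated inverters, with no reactance values.

## 1 Introduction

A distribution operator must keep voltages within limits using a network model that is rarely accurate. The model can fail in two ways: its line parameters may be wrong, or its map may connect the wrong buses. Yeh, Yu, Shi and Wierman [1, 2] treat the two together. They place the unknown reactance matrix in a convex set $\mathcal X$, track a model consistent with the measurements, and prove that the limits are violated only finitely often.

Their guarantee requires that *every* matrix in $\mathcal X$ can meet the limits with the installed reactive power [1, Assumption 3]. This asks the operator to size equipment for grids that do not exist, and it becomes harder to satisfy as uncertainty grows. For example, the largest uncertainty set in the case study of [1] contains the zero matrix. For that set, the assumption would mean that no control is needed at all.

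The natural assumption is that the true grid can meet the limits. Under it, a consistent model may report that nothing more can be done while a safe action exists. A controller that believes the report stops moving, and so stops learning. This paper asks which kind of model error can cause such a failure, and how many violations each kind costs.

### 1.1 Contributions

All of our results concern the linearized model with every voltage measured.

First, we show that on a radial grid, wrong reactances cannot make a controller mistake its current set point for an optimal one. Optimality for the worst voltage excess is equivalent to a sign pattern on the tree (Theorem 4). A single missing line between branch buses can destroy this property, as can a cycle through four or more branch buses (Proposition 7).

Second, we obtain a finite-mistake guarantee that assumes feasibility of the true grid only. With a known tree, the bound is polynomial in $n$ and logarithmic in the size of the uncertainty. It needs the same margin $\eta+\epsilon$ as [1] (Theorem 1). This controller enumerates exponentially many models. A simpler one, based on linear programs and cutting planes, works with margin $2\eta+\epsilon$ (Theorem 2).

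Third, we determine the cost of errors in the map for deterministic controllers. At small margins, each wrong line multiplies the worst-case number of violations by a power of $n$. At any fixed ratio $\epsilon/\eta$, the number is still exponential in the number of wrong lines (Theorem 3). So the feasibility assumption of [1, 2] cannot be weakened to the true grid in general while keeping a polynomial bound.

### 1.2 Related Work

The closest work is [1] and its journal version [2], both built on the framework of Ho, Le, Doyle and Yue [3]. With Steiner point selection, the bound in [2] is $O(n^2\operatorname{diam}(\mathcal X)\|\overline q-\underline q\|_2/\epsilon)$. It allows an unknown topology, and [2] also explains how to encode partial knowledge of the tree. All three papers need a successful controller for every candidate model. Online control with line parameter estimation is also the subject of [4], which we know only by its title.

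Feedback optimization is known to tolerate model error. Colombino, Simpson-Porco and Bernstein [5] give matrix inequality tests for convergence, and bound the error of the equilibrium by the error of the sensitivities. Ortmann et al. [6] reach feasible voltages on a real feeder with a very crude model. In contrast, purely local rules can settle at infeasible voltages [7]. Our statement about equilibria allows arbitrarily large reactance errors, but it does not assert convergence of a controller with a fixed model.

Theorem 4 has classical roots in linear algebra. On a tree, the signs of the minors of the reactance matrix do not depend on the line weights, as follows from the all-minors matrix tree theorem [8]. Johnson, Olesky and van den Driessche [9] study such sign determinacy for M-matrices, and short cycles play a role there too. We give a direct proof in the spirit of Chebyshev's alternation theorem. What we add is the explicit certificate and its use in online control.

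Eliminating models by vote [10] and cutting through the centroid [11, 12] are standard techniques. The difficulty here is that candidate models may be infeasible. Bei, Chen and Zhang [13] meet the same difficulty for linear programs with hidden constraints, where the worst-case number of trials is exponential. Our lower bounds hide a signal inside bounded noise, an idea used for worst-case identification in [14].

## 2 Model

We use the model of [1]. The network $G$ is a tree on buses $\{0,1,\dots,n\}$, rooted at the substation $0$. The other buses are *branch buses*. Each line $e$ has reactance $x_e>0$. If $\mathcal P_i$ is the path from $0$ to $i$, the reactance matrix is
$$X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e .$$
It is symmetric and positive definite, and $z=Xu$ is equivalent to
$$u_i=\sum_{j\sim i}\frac{z_i-z_j}{2x_{ij}}\quad(i=1,\dots,n),\qquad z_0=0. \tag{1}$$
For a connected simple graph that is not a tree, we take (1) as the definition of $X$. A *model on $G$* is the matrix obtained from any choice of positive reactances on $G$. The true tree and matrix are $G^\star$ and $X^\star$.

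The controllable reactive injection $q$ lies in the box $Q=[\underline q,\overline q]$. Let $k\ge1$ be the number of buses with $\underline q_i<\overline q_i$. The squared voltage magnitudes satisfy
$$v(t+1)=X^\star q(t)+v^{\rm par}(t),\qquad t\ge0,$$
where $v^{\rm par}$ is exogenous and $q(0)\in Q$ is given. At each step $t\ge1$, the controller sees $v(t)$ and chooses $q(t)\in Q$. The step is a *violation* if $v(t+1)\notin[\underline v,\overline v]$.

The *excess* of a voltage profile, and the least excess attainable in hindsight, are
$$\xi(v)=\max_i\max\{v_i-\overline v_i,\ \underline v_i-v_i\},\qquad \xi^\star(t)=\min_{q\in Q}\xi\big(X^\star q+v^{\rm par}(t)\big).$$
A negative excess is a margin. At step $t$, the *prediction* of a model $X$ for an action $q$ is
$$\hat v_t^X(q)=v(t)+X\big(q-q(t-1)\big).$$
In particular, $\hat v_t^{X^\star}(q)=X^\star q+v^{\rm par}(t-1)$.

## 3 Online Voltage Control When Only the True Grid Is Feasible

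### 3.1 Algorithm

Both controllers take a noise bound $\eta$, an accuracy $\epsilon>0$ and a swing bound $B$ as inputs. Put
$$\delta=\frac{\epsilon}{2n},\qquad J=\left\lceil \frac{2nB}{\epsilon}\right\rceil .$$

For a line $e$ of a tree $G$, let $c_e$ be the sum of $\overline q_j-\underline q_j$ over the buses downstream of $e$. Lines with $c_e=0$ do not affect predictions, and we give them reactance $1$. We describe each other line by $\beta_e=2x_ec_e$. Predictions are affine in $\beta$. Let $\mathcal H_G$ be the set of models on $G$ with every $\beta_e\in\{\delta,2\delta,\dots,J\delta\}$, so that $|\mathcal H_G|\le J^n$.

The first controller does not look for an action that many models consider safe. It looks for an action at which *each limit separately* is respected by many models.

> **Algorithm 1 (quorum controller).** The input includes a list $\mathcal G$ of candidate trees. Let $I=[\underline v+(\eta+\frac\epsilon2)\mathbf 1,\ \overline v-(\eta+\frac\epsilon2)\mathbf 1]$. Start with $V=\mathcal H_G$ for the first tree $G$ in the list. At step $t$:
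>
> 1. Delete from $V$ every $X$ for which no $q\in Q$ has $\hat v^X_t(q)\in I$. If $V$ becomes empty, set $V=\mathcal H_G$ for the next tree $G$ and repeat.
> 2. Choose $q(t)\in Q$ so that each of the $2n$ inequalities defining $I$ is satisfied by $\hat v_t^X(q(t))$ for at least $|V|/(k+1)$ models $X\in V$.
> 3. Observe $v(t+1)$. Delete every $X$ with $\|v(t+1)-\hat v^X_t(q(t))\|_\infty>\eta+\epsilon/2$.

Lemma 6 shows that step 2 is always possible. The second controller is closer to [1], since it acts on one consistent model at a time.

> **Algorithm 2 (cutting-plane controller).** The input includes the true tree. Start with the cube $K$ of vectors $\beta$ with entries in $[0,J\delta]$. At step $t$:
>
> 1. Let $\hat X$ be the model at the centroid of $K$.
> 2. Choose $q(t)$ to minimize $\xi(\hat v_t^{\hat X}(q))$ over $Q$. This is a linear program.
> 3. Observe $v(t+1)$. If the prediction of $\hat X$ is off by more than $\eta+\epsilon/2$ in $\|\cdot\|_\infty$, keep in $K$ only the models whose prediction at this step is off by at most that amount.

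### 3.2 Assumptions

**Assumption 1.** $\|v^{\rm par}(t)-v^{\rm par}(t-1)\|_\infty\le\eta$ for all $t\ge1$.

This is the noise assumption of [1].

**Assumption 2.** $\|X^\star(\overline q-\underline q)\|_\infty\le B$.

This is our only prior information about reactances, and it can be measured. Play $\underline q$ and then $\overline q$, and add $\eta$ to the largest observed voltage change. Doing so costs at most two violations.

**Assumption 3.** $\xi^\star(t)\le-(\eta+\epsilon)$ for all $t\ge0$.

This is the feasibility assumption of [1], restricted to the true matrix and the disturbances that actually occur. A margin below $\eta$ would not suffice even with $X^\star$ known. On a single bus whose band has half-width below $\eta$, a disturbance jump of $+\eta$ or $-\eta$ defeats any action.

### 3.3 Main results

**Theorem 1 (Main Result).** *Suppose that Assumptions 1–3 hold and that $G^\star\in\mathcal G$. Then Algorithm 1 has at most*
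$$|\mathcal G|\,\big(1+(k+1)\,n\ln J\big)$$
*violations.*

With a known tree and $B\ge\epsilon$, this is $O(n^2\log(nB/\epsilon))$. The feasible models on a fixed tree need not form a convex set (Section 5), so the result does not follow from [1, 2] by shrinking $\mathcal X$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the tree is known. At all but at most $2.2\,n\ln J$ steps, Algorithm 2 satisfies*
$$\xi(v(t+1))\le \xi^\star(t)+2\eta+\epsilon .$$
*In particular, it has at most $2.2\,n\ln J$ violations if $\xi^\star(t)\le-(2\eta+\epsilon)$ for all $t$.*

The displayed inequality needs no feasibility assumption. Exact centroids are also unnecessary. The proof only needs an interior point such that every halfspace containing it holds a constant fraction of the volume. Random walks find such points in polynomial time with high probability [12], which changes only the constant.

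Theorem 1 tries the candidate trees one at a time. The next result shows that a search of exponential length is unavoidable. We say that a known tree, the *map*, has at most $d$ *wrong lines* if at most $d$ lines of $G^\star$ are missing from it.

**Theorem 3.** *Let $\eta>0$. In each case below, there are a map, voltage limits and a box $Q$ with the following property. For every deterministic controller, there are a true tree with $d$ wrong lines and a disturbance sequence that satisfy Assumptions 1–3 and cause at least the stated number of violations. All reactances are equal and known to the controller.*

*(i) If $0<\epsilon\le\eta/40$, $B=n\eta$, $d\ge1$ and $\ell:=\lfloor (n-2)/d\rfloor\ge305$, the number is*
$$\tfrac13\big\lfloor(\ell/305)^{d/8}\big\rfloor .$$

*(ii) If $\epsilon>0$ is arbitrary, $B=8(\eta+\epsilon)$ and $3\le d\le(n-2)/2$, the number is*
$$\tfrac12\exp\!\Big(\frac{d\,\eta^2}{72(\eta+\epsilon)^2}\Big)-1 .$$

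Any tree with at most $d$ wrong lines is reached from the map by $d$ exchanges. Each exchange deletes one of $n$ lines and reconnects the two parts in one of at most $n^2$ ways, possibly by the same line. So there are at most $n^{3d}$ such trees.

Theorems 1 and 3(i) therefore agree up to a constant factor in the exponent. **For $\epsilon=\eta/40$, $B=n\eta$ and $1\le d\le\sqrt n$, the optimal worst-case number of violations of a deterministic controller is $n^{\Theta(d)}$ as $n\to\infty$.**

Both upper bounds come from a structural fact, Theorem 4, which may be useful on its own. We prove it first.

## 4 Proofs

### 4.1 An alternation theorem

Fix $q\in Q$ and disjoint sets $S^+,S^-$ of branch buses, not both empty. Think of $S^+$ as the buses that are too high and $S^-$ as those that are too low.

**Definition 1.** The pair $(S^+,S^-)$ is *blocked at $q$ for $X$* if there is no $q'\in Q$ such that $z=X(q'-q)$ is negative on all of $S^+$ and positive on all of $S^-$.

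Given a labeling $\sigma\in\{+,0,-\}^n$ of the branch buses, a *domain of sign $s\in\{+,-\}$* is a connected component of the subgraph induced by the buses labeled $s$.

**Definition 2.** An *alternation pattern* is a labeling $\sigma$, not identically zero, with three properties.

- **(P1)** If $\sigma_i=+$, then $q_i=\underline q_i$. If $\sigma_i=-$, then $q_i=\overline q_i$.
- **(P2)** Every domain of sign $s$ contains a bus of $S^s$.
- **(P3)** If a branch bus labeled $0$ has a neighbor of sign $s$, then it has a neighbor of sign $-s$ or belongs to $S^{-s}$.

A bus without an inverter satisfies (P1) for any label. No reactance appears in the definition.

**Theorem 4 (Alternation).** *Let $G$ be connected, let $G-0$ be a forest, and let $X$ be any model on $G$. Then $(S^+,S^-)$ is blocked at $q$ for $X$ if and only if an alternation pattern exists. Hence a pair that is blocked for one model on $G$ is blocked for all of them.*

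*Proof.* Summing (1) over a nonempty set $E$ of branch buses gives
$$\sum_{i\in E}u_i=\sum_{i\in E,\ j\notin E,\ j\sim i}\frac{z_i-z_j}{2x_{ij}}\qquad\text{whenever } z=Xu. \tag{2}$$
The right side has at least one term, because $G$ is connected and $0\notin E$.

*A blocked pair has a pattern.* The convex set $X(Q-q)$ misses the open convex cone
$$C=\{z:\ z<0\text{ on }S^+,\ z>0\text{ on }S^-\}.$$
So there is $\lambda\ne0$ with $\lambda^\top z\le0$ on $C$ and $\lambda^\top X(q'-q)\ge0$ for all $q'\in Q$. The first condition forces $\lambda\ge0$ on $S^+$, $\lambda\le0$ on $S^-$, and $\lambda=0$ elsewhere.

Put $\mu=X\lambda\neq0$, $\mu_0=0$ and $\sigma=\operatorname{sign}\mu$. Since $\mu^\top(q'-q)\ge0$ on the box $Q$, property (P1) holds.

Let $D$ be a positive domain. Every neighbor of $D$ outside $D$ has $\mu_j\le0$. Applying (2) to $\mu=X\lambda$ gives $\sum_{i\in D}\lambda_i>0$, so $D$ meets $S^+$. Negative domains are symmetric, and (P2) follows.

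Finally, suppose that a branch bus $j$ has $\mu_j=0$, a positive neighbor and no negative neighbor. Then (1) gives $\lambda_j<0$, so $j\in S^-$. Together with the symmetric case, this is (P3).

*A pair with a pattern is blocked.* Suppose that a pattern exists, but that $z=Xu\in C$ for some $u=q'-q$ with $q'\in Q$. An *exit* of a domain $D$ of sign $s$ is a line $(i,j)$ with $i\in D$, $j\notin D$, $sz_i<0$ and $sz_j<0$. Note that $j\ne0$, since $z_0=0$.

Every domain has an exit. By symmetry, take $s=+$. The set $E=\{i\in D:z_i<0\}$ is nonempty by (P2), and $u\ge0$ on $E$ by (P1). By (2), some line $(i,j)$ with $i\in E$ and $j\notin E$ has $z_j\le z_i<0$. Since $z_j<0$ and $j\notin E$, we have $j\notin D$. So this line is an exit.

Now start in any domain $D$, of sign $s$, and leave it through an exit $(i,j)$. The label of $j$ is not $s$, so there are two cases.

- If $\sigma_j=-s$, we have entered a domain $D'$ of sign $-s$.
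- If $\sigma_j=0$, then $sz_j<0$ and $z\in C$ show that $j\notin S^{-s}$. By (P3), $j$ has a neighbor of sign $-s$, which differs from $i$. Step to it, entering a domain $D'$ of sign $-s$.

In both cases, the line by which we entered $D'$ has the endpoint $j$, where $sz_j<0$. Both endpoints of an exit of $D'$ have $sz>0$. So the exit differs from the line of entry. Walk along a simple path inside $D'$ to an exit, leave through it, and repeat.

This gives an infinite walk in $G-0$ that never uses the same line twice in succession. In a forest, such a walk never revisits a bus. This is a contradiction, since the graph is finite. ∎

It follows that a model on the right tree can be trusted whenever it predicts the result of its own action.

**Corollary 5.** *Let $X$ and $\hat X$ be models on the same tree. Suppose that $q$ minimizes $\xi(\hat v+\hat X(q'-q))$ over $q'\in Q$, and that $\|v-\hat v\|_\infty\le\zeta$. Then*
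$$\xi(v)\le\min_{q'\in Q}\xi\big(v+X(q'-q)\big)+2\zeta .$$

*Proof.* Let $\hat\xi=\xi(\hat v)$. Since $\xi(v)\le\hat\xi+\zeta$, it is enough to show that the minimum is at least $\hat\xi-\zeta$. Put
$$S^+=\{i:\hat v_i-\overline v_i=\hat\xi\},\qquad S^-=\{i:\underline v_i-\hat v_i=\hat\xi\}.$$
If some $i$ lies in both sets, then every profile has excess at least $(\underline v_i-\overline v_i)/2=\hat\xi$, and we are done.

Otherwise, the pair is blocked at $q$ for $\hat X$, because a short step toward an unblocking $q'$ would lower the predicted excess. By Theorem 4, it is blocked for $X$. So for each $q'\in Q$, the profile $v'=v+X(q'-q)$ has $v'_i\ge v_i$ at some $i\in S^+$, or $v_i'\le v_i$ at some $i\in S^-$. Either way, $\xi(v')\ge\hat\xi-\zeta$. ∎

With $\zeta=0$, the corollary says that the set points which a model on the right tree sees no way to improve are exactly the optimal ones.

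### 4.2 The upper bounds

**Lemma 6 (Quorum).** *Let $V$ be a nonempty finite set of models on one tree. For each $X\in V$, let $y^X(q)=b^X+Xq$ with $b^X\in\mathbb R^n$. Let $[\underline y,\overline y]$ be a box, and suppose that each $X\in V$ has an action $q^X\in Q$ with $y^X(q^X)\in[\underline y,\overline y]$. Then there is one $q\in Q$ such that, for every bus $i$, at least $|V|/(k+1)$ models have $y_i^X(q)\le\overline y_i$, and at least $|V|/(k+1)$ models have $y^X_i(q)\ge\underline y_i$.*

*Proof.* Let $p=\lceil|V|/(k+1)\rceil$. Among the $|V|$ numbers $y^X_i(q)$, let $\alpha_i(q)$ be the $p$-th smallest and $\omega_i(q)$ the $p$-th largest. Both are continuous in $q$. Since $k\ge1$, we have $2p\le|V|+1$, so $\alpha_i\le\omega_i$. Define
$$g_i(q)=(\alpha_i(q)-\overline y_i)_+-(\underline y_i-\omega_i(q))_+ .$$
At most one of the two terms is nonzero, so it suffices to find $q$ with $g(q)=0$.

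Fix any $X_0\in V$. By Brouwer's theorem, the map $q\mapsto\operatorname{proj}_Q(q-X_0g(q))$ has a fixed point $q\in Q$. At this point,
$$g(q)^\top X_0(q'-q)\ge0\qquad\text{for all }q'\in Q. \tag{3}$$

Suppose that $g=g(q)\ne0$. For each $i$ with $g_i\neq0$, consider the convex set
$$\{q'\in Q:\ g_i\,(X_0(q'-q))_i<0\}.$$
By (3), these sets have empty intersection. They lie in a $k$-dimensional affine space, so by Helly's theorem at most $k+1$ of them already have empty intersection. Split their indices into $S^+$, where $g_i>0$, and $S^-$, where $g_i<0$. This pair is blocked at $q$ for $X_0$. By Theorem 4, it is blocked for every $X\in V$.

Apply Definition 1 to each $X$, with $q'=q^X$. One of the following holds:

- $y^X_i(q)\le y^X_i(q^X)\le\overline y_i$ for some $i\in S^+$;
- $y^X_i(q)\ge y^X_i(q^X)\ge\underline y_i$ for some $i\in S^-$.

For a given $i\in S^+$, at most $p-1$ models satisfy the first condition, because $\alpha_i(q)>\overline y_i$. Likewise, each $i\in S^-$ accounts for at most $p-1$ models. Hence $|V|\le(k+1)(p-1)<|V|$, a contradiction. ∎

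Both upper bounds use the following estimate. On the true tree, for $u\in Q-Q$,
$$(Xu)_i=\sum_{e\in\mathcal P_i,\ c_e>0}\beta_e f_e(u),\qquad f_e(u)=\frac1{c_e}\sum_{j\text{ downstream of }e}u_j\in[-1,1].$$
Taking $u=\overline q-\underline q$ shows that the true coordinates satisfy $0<\beta^\star_e\le B$. Moreover, if $\|\beta-\beta^\star\|_\infty\le\delta$, then the corresponding model $X$ satisfies
$$\|\hat v^X_t(q)-\hat v_t^{X^\star}(q)\|_\infty\le n\delta=\frac\epsilon2\quad(q\in Q),\qquad \|v(t+1)-\hat v^X_t(q(t))\|_\infty\le\eta+\frac\epsilon2. \tag{4}$$
The second inequality follows from the first and Assumption 1.

*Proof of Theorem 1.* Round each $\beta_e^\star$ up to a multiple of $\delta$. This gives a model $X^\circ\in\mathcal H_{G^\star}$ that satisfies (4).

By Assumption 3 at time $t-1$, some action has a prediction under $X^\star$ with margin $\eta+\epsilon$. Its prediction under $X^\circ$ lies in $I$. So step 1 never deletes $X^\circ$, and by (4), neither does step 3. The algorithm therefore never moves past $G^\star$ in its list. After step 1, the set $V$ satisfies the hypothesis of Lemma 6, so step 2 is possible.

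Suppose that step $t$ is a violation, say $v_i(t+1)>\overline v_i$. At least $|V|/(k+1)$ models predicted a voltage of at most $\overline v_i-\eta-\epsilon/2$ at bus $i$. Step 3 deletes all of them. A violation of a lower limit is symmetric.

After $r$ violations with the same tree, we thus have $|V|\le J^n\exp(-r/(k+1))$. The tree is used again only if $|V|\ge1$, which requires $r\le(k+1)n\ln J$. So each tree accounts for at most $1+(k+1)n\ln J$ violations. ∎

*Proof of Theorem 2.* The initial cube contains a cube of side $\delta$ that contains $\beta^\star$. By (4), no point of this small cube is ever removed. So $K$ always keeps at least a fraction $J^{-n}$ of its initial volume. Its centroid is an interior point, and hence gives positive reactances.

When step 3 changes $K$, the new set is closed and convex and omits the old centroid. Grünbaum's theorem [11] states that every halfspace containing the centroid of a convex body holds at least a fraction $1/\mathrm e$ of its volume. So the volume falls by a factor of at most $1-1/\mathrm e$. The number of changes is therefore at most
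$$\frac{n\ln J}{\ln(\mathrm e/(\mathrm e-1))}\le2.2\,n\ln J .$$

At every other step, apply Corollary 5 with $X=X^\star$, $q=q(t)$, $v=v(t+1)$, $\hat v=\hat v_t^{\hat X}(q(t))$ and $\zeta=\eta+\epsilon/2$. The minimum in the corollary is $\xi^\star(t)$. ∎

### 4.3 The lower bounds

*Proof of Theorem 3.* Both constructions have two buses $a,b$ without inverters and $m=n-2$ leaves. Every line has $2x_e=1$. The map attaches all leaves to $a$. In the true tree, a set $F$ of $d$ leaves is attached to $b$ instead, and we write $X_F$ for its matrix. We measure voltages from the center of the band and take $q(0)=0$. Let $\mathbf e_a,\mathbf e_b$ be coordinate vectors, and put
$$T(q)=\sum_jq_j,\qquad T_F(q)=\sum_{j\in F}q_j .$$

In each case we give a *script* that computes $v(t+1)$ from the controller's actions without reference to $F$. Run the controller against the script for $N$ steps. For any $F$, set $v^{\rm par}(t)=v(t+1)-X_Fq(t)$ for $0\le t\le N$, and keep it constant afterwards. Since the controller is deterministic, this disturbance reproduces the same run on the tree given by $F$. It remains to find one $F$ for which the assumptions hold.

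**(i)** Rescale so that $\eta=4$, and thus $\epsilon\le1/10$. Join $a$ to the substation and $b$ to $a$. Each leaf has $q_j\in[0,1/d]$. The band is $[-6-\epsilon,\,6+\epsilon]$, so Assumption 3 asks for voltages in $[-2,2]$. We have
$$X_\emptyset q=T(q)\mathbf 1+q,\qquad X_Fq=X_\emptyset q+T_F(q)\mathbf 1_{F\cup\{b\}} .$$
Assumption 2 holds because $m/d+1+1/d\le n$.

Call step $t$ *heavy* if $T(q(t))>14$, and *light* otherwise. Let $\theta_t=1$ at heavy steps and $\theta_t=0$ at light steps. The script is
$$v(t+1)=X_\emptyset q(t)-\kappa_t\mathbf 1+\tfrac94\mathbf e_a-\big(\tfrac94-\theta_t\big)\mathbf e_b ,$$
where the offset $\kappa_t\in[2,10]$ follows a cycle of length three.

- If $t\equiv0\pmod 3$, then $\kappa_t=6$.
- If $t\equiv1$ and steps $t-1$ and $t$ are both light, the script *jumps*. It sets $\kappa_t=6\pm\frac{31}8$, with the sign chosen so that $|T(q(t))-\kappa_t|\ge\frac{31}8$. If either step is heavy, then $\kappa_t=6$.
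- If $t\equiv2$, then $\kappa_t=(\kappa_{t-1}+6)/2$.

*Violations.* A heavy step has $v_a>14-10+\frac94>6+\epsilon$. A jump has $\max\{|v_a|,|v_b|\}\ge\frac{31}8+\frac94>6+\epsilon$. So for each $t\equiv1$, one of the steps $t-1,t$ is a violation. Since step $0$ is light, there are at least $N/3$ violations among steps $1,\dots,N$.

*Choice of $F$.* Take $d$ disjoint blocks of $\ell$ leaves, and choose one leaf from each, uniformly and independently. Put $\tau_t=T_F(q(t))\in[0,1]$. At a light step, $Y=d\tau_t$ is a sum of independent $[0,1]$-valued variables with mean at most $14d/\ell$. The Chernoff bound $\Pr(Y\ge y)\le(\mathrm e\,\mathbb EY/y)^y$ gives
$$\Pr\big(\tau_t\ge\tfrac18\big)\le(112\,\mathrm e/\ell)^{d/8}<(305/\ell)^{d/8}.$$
Let $N=\lfloor(\ell/305)^{d/8}\rfloor$. By a union bound, some $F$ has $\tau_t\le\frac18$ at every light step $t\le N$. Fix this $F$. The disturbance is
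$$v^{\rm par}(t)=-\kappa_t\mathbf 1+\tfrac94\mathbf e_a-\big(\tfrac94-\theta_t\big)\mathbf e_b-\tau_t\mathbf 1_{F\cup\{b\}} .$$

*Assumption 1.* At a jump, $\kappa$ changes by $\frac{31}8$, $\theta$ does not change, and $\tau$ changes by at most $\frac18$. At any other step, $\kappa$ changes by at most $2$, and each of $\theta,\tau$ changes by at most $1$. In both cases the total is at most $4=\eta$.

*Assumption 3.* Choose $q'\in Q$ with $q'_j=1/d$ on $F$ and $T(q')=\kappa_t-\frac14$. This is possible because $1\le \kappa_t-\frac14\le10\le m/d$. The resulting voltage is $2$ at $a$, and it lies in $[-\frac14,\frac74]$ at every leaf. At $b$ it equals $-\frac52+(1+\theta_t-\tau_t)$. The bracket lies in $[\frac78,2]$ at both light and heavy steps. So all voltages lie in $[-2,2]$.

**(ii)** Rescale so that $\eta+\epsilon=1$. Join both $a$ and $b$ to the substation. Form $d$ pairs of leaves, each leaf with $q_j\in[-3/d,3/d]$, and give the remaining leaves no inverter. The set $F$ contains one leaf of each pair. The band is $[-4,4]$, so Assumption 3 asks for voltages in $[-3,3]$. Assumption 2 holds because $6+6/d\le8$.

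Let $s$ be the vector equal to $+1$ on $F\cup\{b\}$ and $-1$ elsewhere. Then
$$X_Fq=\tfrac12T(q)\mathbf 1+q+\tau(q)\,s,\qquad \tau(q)=T_F(q)-\tfrac12T(q).$$
The script is
$$v(t+1)=\tfrac12T(q(t))\mathbf 1+q(t)+5(\mathbf e_a-\mathbf e_b).$$
It has $v_a-v_b=10$, so every step is a violation.

For uniformly random $F$, the quantity $\tau_t=\tau(q(t))$ is a sum of $d$ independent symmetric terms, each at most $3/d$ in absolute value. Hoeffding's inequality gives
$$\Pr(|\tau_t|>\eta/2)\le2\exp(-d\eta^2/72).$$
Let $N$ be the largest integer strictly below $\frac12\exp(d\eta^2/72)$. Then some $F$ has $|\tau_t|\le\eta/2$ for all $t\le N$.

The disturbance is $v^{\rm par}(t)=5(\mathbf e_a-\mathbf e_b)-\tau_ts$, which satisfies Assumption 1. For Assumption 3, take $q'_j=s_j(2+\tau_t)/d$ at the paired leaves. Then $q'\in Q$, $T(q')=0$ and $\tau(q')=2+\tau_t$. The resulting voltages are $q'+2s+5(\mathbf e_a-\mathbf e_b)$, and they lie in $[-3,3]$ because $d\ge3$. ∎

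### 4.4 The limits of alternation

**Proposition 7.**

*(a) Let $G$ be a connected simple graph. Blockedness is independent of the reactances on $G$, for all $Q$, $q$ and $(S^+,S^-)$, if and only if $G-0$ has no cycle of length four or more.*

*(b) Let $\hat X$ be a model on a tree $\hat G$ that lacks a line $(j,l)$ of $G^\star$ between branch buses. Suppose that $\underline q_i<\overline q_i$ and $\underline v_i<\overline v_i$ at every branch bus. Then there is a state outside the limits whose excess cannot be reduced according to $\hat X$, although the true grid can bring every voltage strictly within the limits.*

*Proof.* (a) Suppose that $G-0$ has no cycle of length four or more. Then each of its blocks is a single bus, a line or a triangle. Apply the $\Delta$–Y transformation to each triangle, giving the new bus no inverter. This preserves $X$ on the original buses. It also turns $G-0$ into a forest that depends only on $G$, so Theorem 4 applies.

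Conversely, let $i_1,i_2,i_3,i_4$ be consecutive buses on a cycle of length at least four in $G-0$. Place unsaturated inverters at $i_2$ and $i_4$ only. Take $S^+=\{i_1\}$ and $S^-=\{i_3\}$, and put
$$\Delta=X_{i_1i_2}X_{i_3i_4}-X_{i_1i_4}X_{i_3i_2}.$$
The four entries are positive, because the buses lie in one component of $G-0$. So the pair is blocked exactly when $\Delta=0$.

Let the reactances of $(i_1,i_2)$ and $(i_3,i_4)$ tend to zero, keeping the others fixed. Then $\Delta$ tends to a $2\times2$ principal minor for the contracted network, which is positive. If we instead contract $(i_2,i_3)$ and the remaining arc from $i_4$ to $i_1$, then $\Delta$ tends to the negative of such a minor. By continuity, $\Delta$ is zero for some positive reactances and nonzero for others.

(b) Let $q_j=\underline q_j$, with all other inverters unsaturated. Take $S^+=\{j\}$, and let $S^-$ be the set of branch neighbors of $j$ in $\hat G$. Labeling $j$ by $+$ and all other buses by $0$ gives an alternation pattern on $\hat G$. So the pair is blocked for $\hat X$.

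Define $z_j=-1$, $z_l=-R$, $z=1$ on $S^-$, and $z=0$ elsewhere. By (1), $u=(X^\star)^{-1}z$ has $u_j>0$ when $R$ is large. Hence $q+hu\in Q$ for small $h>0$.

Put the voltage at $j$ above its upper limit by $h/2$, the voltages on $S^-$ below their lower limits by $h/2$, and all other voltages at mid-band. According to $\hat X$, no action reduces the excess $h/2$. On the true grid, the action $q+hu$ brings every voltage strictly within the limits once $h$ is small enough. ∎

## 5 Case Study

We illustrate the results on a feeder that can be solved by hand. A bus $a$ without an inverter is joined to the substation by a line with $2x=1$. It feeds $k\ge2$ leaves through lines with $2x_j=\rho_j$, and each leaf has $q_j\in[0,1]$. The target band is $[-1,1]$. The uncontrolled voltages are $-2$ at $a$ and $-1$ at the leaves, so
$$v_a=-2+T(q),\qquad v_j=-1+T(q)+\rho_jq_j .$$
The band can be met exactly when $\sum_j\min\{1,1/\rho_j\}\ge1$.

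**A certificate without reactances.** Suppose that $a$ is below its lower limit by the same amount as every leaf is above its upper limit. Label $a$ by $-$ and the leaves by $0$. This is an alternation pattern, so the set point is optimal whatever the $\rho_j$ are. The operator can conclude from voltages alone that reactive power cannot remove the violation.

**Feasible models are not convex.** For $i=1,\dots,k$, let $X^{(i)}$ have $\rho_i=1$ and $\rho_j=2k$ for $j\ne i$. Each of these models is feasible, using only inverter $i$. Their average has every $\rho_j>k$ and is infeasible. So no convex set containing them satisfies the feasibility assumption of [1] for this target band.

**The quorum is nearly optimal.** Any action that brings $a$ into the band has $q_j\ge1/k$ for some $j$. Every model other than $X^{(j)}$ then predicts $v_j\ge2$. So the fraction $1/(k+1)$ in Lemma 6 cannot be raised above $1/k$.

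## 6 Conclusion

When only the true grid is known to be feasible, the two unknowns of [1] have different costs in the linearized radial model. With the right tree, the number of violations is polynomial in the network size and logarithmic in the reactance uncertainty. With wrong lines, the worst case for deterministic controllers is exponential in their number.

Several questions remain open. We do not know whether the margin $\eta+\epsilon$ can be attained in polynomial time, or whether the factor $k+1$ in Theorem 1 is necessary. The lower bounds have large constants, and they do not cover randomized controllers facing a disturbance fixed in advance. It would also be valuable to know how much of the alternation theorem survives under lossy AC power flow.
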